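# A Stability Hierarchy for Selecting and Averaging Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal estimate can be unstable because the effect is a discontinuous function of the data distribution. Bellot (2026a) proposed a second source of instability: reporting the effects of one selected structural causal model (SCM). We determine when this second layer is unavoidable, in a setting where the first is absent. In a randomized experiment with five continuous variables and two latent confounders, *every* rule that selects an SCM and is correct on well-specified data is discontinuous. With finite variables, and densities bounded above and below, such rules have no modulus of continuity that is uniform in the state space. Averaging removes the obstruction. In every causal diagram there is a distribution over well-fitting SCMs whose mean is correct on well-specified data and Lipschitz in Hellinger distance. For a class of diagrams that includes every pattern of confounding, we obtain a trichotomy in total variation. Selection can be Lipschitz exactly when there is no confounding. It can be Hölder exactly when each confounded component is a clique. Otherwise it cannot be uniformly continuous.

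## 1 Introduction

A common way to answer several causal questions is to fit one SCM to the data and intervene on it. Maximum likelihood in latent variable models and neural causal models (Xia et al., 2021) both work this way. The answers are then consistent with each other and with the assumed diagram.

We would also like them to change little when the data change little. Most work on this question concerns the identification map, which can be discontinuous or badly conditioned (Robins and Ritov, 1997; Robins et al., 2003; Schulman and Srivastava, 2016). Bellot (2026a) calls this Layer 1 and argues that the reporting rule adds a Layer 2. In his taxonomy, *model-selective* summaries such as the posterior mode jump, and *effect-aligned* summaries such as the posterior mean do not.

Both halves of this thesis leave a question open. His discontinuity theorem uses poor overlap to build two SCMs with similar data and different effects, so Layer 1 is already unstable there. Does selection cost anything when Layer 1 is stable, if we may design the selection rule freely? His stability bound for the posterior mean depends on a precision parameter and carries no guarantee of correctness. Can an average of SCMs be both stable and correct?

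We answer both questions. Selection can be made stable whenever one latent variable suffices for each confounded component. Two confounders in a chain can make this impossible for every rule at once. The cause is topological. Two SCMs can generate almost the same data and have almost the same effects, while every continuous path of SCMs between them strays a fixed distance away. A selection rule must either jump or take the detour. An average can shift weight from one model to the other, and we construct one that does so stably in every diagram.

**Paper Outline.** Section 2 removes Layer 1 and defines the estimators. Sections 3 and 4 treat selection and averaging. Section 5 combines the results into a hierarchy and states its limits. Related work and all proofs are in the Appendix.

### 1.1 Preliminaries

A causal diagram $\mathcal G$ is an acyclic graph on variables $\mathbf V$ with directed and bidirected edges. An SCM is *compatible* with $\mathcal G$ if:

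- each variable is a function of its parents and of some exogenous variables;
- the exogenous variables are mutually independent;
- two variables share an exogenous argument only if a bidirected edge joins them.

An exogenous variable may have any number of children. All SCMs below are compatible with $\mathcal G$.

A *c-component* is a connected component of the bidirected edges. The diagram is *Markovian* if it has no bidirected edge. It is *quasi-Markovian* if each c-component is a bidirected clique.

A *domain* is a product $\Omega=\prod_V\Omega_V$ of finite state spaces. We represent distributions by densities with respect to the uniform distribution, and set $\|f\|_r=(\operatorname{avg}|f|^r)^{1/r}$. Thus $\|p-q\|_1$ is twice the total variation distance. The observational density of an SCM $M$ is $p_M$.

For each effect $P(\mathbf y\mid do(\mathbf x))$ that is identifiable in $\mathcal G$, put
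$$\psi_{\mathbf X,\mathbf Y}(M)(\mathbf x,\mathbf y)=|\Omega_{\mathbf Y}|\,P_M(\mathbf y\mid do(\mathbf x)).$$
This is the density of $(\mathbf X,\mathbf Y)$ in the experiment that randomizes $\mathbf X$ uniformly. Let $\Psi(M)$ be the list of all these densities, with $\|\Psi\|_r^r=\sum\|\psi_{\mathbf X,\mathbf Y}\|_r^r$. The list has at most $3^{|\mathbf V|}$ entries. One of them, for $\mathbf X=\emptyset$ and $\mathbf Y=\mathbf V$, is $p_M$.

## 2 What is left when identification is stable?

Fix $\Lambda>1$ and let $\mathcal P_\Lambda$ be the set of densities with $1/\Lambda\le p\le\Lambda$. Let $\mathbb M_\Lambda$ be the set of SCMs with $p_M\in\mathcal P_\Lambda$. This strong form of overlap removes Layer 1.

**Proposition 1 (Stable identification).** *There is a constant $L=L(\mathcal G,\Lambda)$ such that, on every domain,*
$$\|\Psi(M)-\Psi(M')\|_r\le L\,\|p_M-p_{M'}\|_r\qquad(M,M'\in\mathbb M_\Lambda,\ r=1,2).$$

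Data rarely satisfy the constraints of a diagram exactly. An estimator must therefore also answer at densities that no compatible SCM generates.

**Definition 1 (Rules).** An *averaging rule* assigns to each $p\in\mathcal P_\Lambda$ a finitely supported distribution $\Pi_p$ over SCMs and reports $T(p)=\mathbb E_{\Pi_p}\Psi(M)$. It is a *selection rule* if each $\Pi_p$ is a point mass. A rule is *exact* if $T(p_M)=\Psi(M)$ for all $M\in\mathbb M_\Lambda$.

Exactness is Fisher consistency. A selection rule need not optimize any criterion, and the selected SCM need not lie in $\mathbb M_\Lambda$.

**Definition 2 (Modulus).** Let $\omega$ be nondecreasing with $\omega(\delta)\to0$ as $\delta\to0$. Selection (or averaging) *admits the modulus* $\omega$ if on every domain some exact rule of that kind satisfies
$$\|T(p)-T(q)\|_1\le\omega(\|p-q\|_1)\qquad(p,q\in\mathcal P_\Lambda).$$
It *admits the exponent* $\alpha$ if it admits $\omega(\delta)=H\delta^\alpha$ for some constant $H$.

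The modulus may depend on $\mathcal G$ and $\Lambda$ but not on the domain, so it survives arbitrarily fine measurement of the variables. By Proposition 1, the identification map has exponent 1 in this sense. Any loss is due to Layer 2 alone.

**Example 1.** The following diagrams will turn out to lie in three different tiers:
$$\mathcal G_1:\ X\to A\to C\leftarrow Z,\qquad \mathcal G_2:\ X\to A\leftrightarrow C\leftarrow Z,\qquad \mathcal G_3:\ X\to A\leftrightarrow B\leftrightarrow C\leftarrow Z.$$
In each, the treatments $X,Z$ are unconfounded. When they are uniformly randomized, their joint effect on the outcomes is the data distribution itself. ∎

## 3 Model-selective summaries

Selection need not be unstable.

**Theorem 1 (Stable selection).** *If $\mathcal G$ is Markovian, selection admits the exponent $1$. If $\mathcal G$ is quasi-Markovian, every domain has an exact selection rule with $\|T(p)-T(q)\|_2\le H\|p-q\|_2$, where $H=H(\mathcal G,\Lambda)$. Hence selection admits the exponent $1/2$.*

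On $\mathcal P_\Lambda$, the distance $\|\cdot\|_2$ is equivalent to Hellinger distance. Our negative results use the following pattern.

**Definition 3 (Probed path).** A path $A\leftrightarrow C$ or $A\leftrightarrow B\leftrightarrow C$ with node set $\mathbf S$ is *probed* if:

1. there are no other edges within $\mathbf S$;
2. $A$ has a parent $X$, and $C$ has a parent $Z$, each with no other child in $\mathbf S$;
3. $P(\mathbf s\mid do(\mathbf v\setminus\mathbf s))$ is identifiable.

The next theorem is our main result.

**Theorem 2 (No stable selection).** *Suppose $\mathcal G$ has a probed path of length two, and put $c=2^{5-|\mathbf V|}/200$. For every $n\ge10$ there are a domain and SCMs $M_0,M_1$ whose densities satisfy*
$$10^{-3}\le p_0,p_1\le4,\qquad \|p_0-p_1\|_1\le2^{-n},$$
*and for which the following holds. Let $T$ be a selection rule that is continuous along $p_t=(1-t)p_0+tp_1$, with $\|T(p_\sigma)-\Psi(M_\sigma)\|_1\le c\,2^{-n}$ for $\sigma=0,1$. Then*
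$$\|T(p_t)-\Psi(M_0)\|_1\ge c\quad\text{for some }t\in[0,1].$$
*In particular, for $\Lambda\ge1000$, selection admits no modulus.*

The proof needs only two scalar effects. The first, $D$, is the probability that a parity check on the outcomes fails when the treatments are randomized independently. The second, $F$, is the probability that another parity is odd when both treatments are set to the same random value. We show that every SCM satisfies
$$F\left(\tfrac12-F\right)\le15\,D. \tag{1}$$

Both $M_0$ and $M_1$ have $D\le1/1000$. They have $F\approx0$ and $F\approx\frac12$ respectively, a difference that is visible only on the rare event $X=Z$. A continuous path between them must pass through $F=\frac14$, where (1) forces $D\ge1/240$. That error does not shrink with $n$.

**Example 2 (Best-fit rules).** In $\mathcal G_3$, suppose an exact rule selects at each $p_t$ an SCM with $\|p_M-p_t\|_1\le1/400$. For large $n$ this includes minimum distance and maximum likelihood, with any tie-breaking, because $M_0$ is a candidate.

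The $(X,Z)$ margin of $p_M$ is within $1/400$ of uniform, so randomizing the treatments moves $p_M$ by at most $1/400$. Hence $D(M)\le\frac1{1000}+\frac1{400}<\frac1{240}$. By (1), the reported $F$ jumps over $\frac14$. ∎

With continuous variables, continuity itself fails.

**Corollary 1 (Every selection rule is discontinuous).** *Let the variables of $\mathcal G_3$ take values in $\{0,1\}^{\mathbb N}$, and consider all data distributions under which $(X,Z)$ is uniform. Suppose a rule selects an SCM and reports its joint law under uniform randomization of $(X,Z)$. Suppose also that the report is correct whenever an SCM generates the data. Then the rule is not continuous in total variation.*

Neither a larger sample nor a randomized algorithm helps.

**Corollary 2 (Finite samples).** *Take $\mathcal G_3$ and the family $p_t$ of Theorem 2. Let a possibly randomized algorithm map $m$ independent observations to an SCM $\hat M$. Assume that each of the following holds with probability at least $0.95$:*

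- *$D(\hat M)\le1/500$, under each $p_t$;*
- *$|F(\hat M)-F(M_\sigma)|\le1/5$, under $p_\sigma$ for $\sigma=0,1$.*

*Then, whatever $m$ is, there is a $t$ such that two independent runs on data from $p_t$ report values of $F$ more than $1/3$ apart with probability at least $0.4$.*

## 4 Effect-aligned summaries

An average avoids the obstruction if it keeps weight on competing models that fit almost equally well. We arrange this by rewarding disagreement about the effects. For $\theta\in(0,1)$, let $\Pi_p$ minimize
$$J_p(\Pi)=\mathbb E_\Pi\|p_M-p\|_2^2-\frac{\theta}{L^2}\,\mathbb E_\Pi\big\|\Psi(M)-\mathbb E_\Pi\Psi\big\|_2^2 \tag{2}$$
over finitely supported distributions on $\mathbb M_\Lambda$.

**Theorem 3 (Stable averaging).** *For every diagram and every domain, a minimizer exists. The resulting rule is exact, and*
$$\|T(p)-T(q)\|_2\le\frac{L^2}{\theta}\|p-q\|_2,\qquad \mathbb E_{\Pi_p}\|p_M-p\|_2^2\le\frac1{1-\theta}\min_{M\in\mathbb M_\Lambda}\|p_M-p\|_2^2.$$
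*Hence averaging admits the exponent $1/2$.*

The rule has no bias on well-specified data, and its models fit almost as well, in mean square, as the best one. In total variation, however, even averaging has a cost.

**Theorem 4 (One confounder prevents Lipschitz stability).** *Suppose $\mathcal G$ has a probed path of length one. For every $\Lambda>1$, averaging admits no exponent $\alpha>3/4$. The same therefore holds for selection.*

## 5 Stability hierarchy and caveats

Call a diagram *separated* if it meets two conditions:

- No directed edge joins two variables of one c-component. This makes every effect identifiable.
- Every confounded variable has a parent with no other child in that variable's c-component.

**Theorem 5 (Stability hierarchy for Layer 2).** *Let $\mathcal G$ be separated and $\Lambda\ge1000$. Then:*

| Diagram | Selection | Averaging |
|---|---|---|
| Markovian | exponent $1$ | exponent $1$ |
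| Quasi-Markovian, not Markovian | exponent $1/2$, none above $3/4$ | exponent $1/2$, none above $3/4$ |
| Not quasi-Markovian | **no modulus** | exponent $1/2$, none above $3/4$ |

Every pattern of bidirected edges occurs in a separated diagram: attach a new parent to each node. Together with Theorem 1, this shows that disjoint cliques are exactly the patterns of confounding that guarantee stable selection whatever the rest of the diagram is.

### 5.1 How far do these conclusions extend?

First, we do not classify all diagrams that are not separated, although Theorems 1–4 apply to them under their stated hypotheses. Some condition on parents is needed. The bare path $A\leftrightarrow B\leftrightarrow C$ has the Lipschitz selection $p\mapsto p(a)p(c)p(b\mid a,c)$, realized by letting $A$ and $C$ equal the two confounders.

Second, we locate the best Hölder exponent only within $[1/2,3/4]$.

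Third, the instability in Theorem 2 occurs at slightly misspecified data, within $2^{-n}$ of the model. It must, since exact rules are Lipschitz on the model. The state spaces grow with $n$. A jump in $F$ concerns a stratum of probability $2^{-n}$, so it can be small in total variation. It is the price of avoiding the jump that stays constant.

Finally, (2) defines a generalized posterior, not a Gibbs posterior, and we make no claim that it can be computed efficiently.

## 6 Conclusion

The second layer of instability exists independently of the first, and the structure of confounding governs whether it can be avoided. With one latent variable per c-component, a carefully selected SCM is a stable summary of the data. With two confounders in a probed chain, no way of selecting one is stable, even when treatments are randomized. A suitable average of SCMs is exact and stable in every diagram.

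# Appendix

## A Related Work

The closest work is Bellot (2026a). His Theorem 3 proves discontinuity of posterior modes under imperfect overlap, and his Corollary 2 bounds the sensitivity of a Gibbs posterior mean. Our lower bounds cover every rule and hold where identification is Lipschitz. The results of Robins and Ritov (1997), Robins et al. (2003), Schulman and Srivastava (2016), Maclaren and Nicholson (2019) and Gordon et al. (2021) concern the target or its identifying formula. They do not address the cost of requiring that the answers come from an SCM.

The diagram $\mathcal G_3$ is the bilocal network of quantum foundations. Branciard et al. (2012) show that its model is connected and not convex. Their nonlinear inequality rests, as (1) does, on the independence of the two end responses.

Nonconvexity is a familiar cause of discontinuity for best approximations (Kainen et al., 1999). It does not rule out other continuous rules. For that we need nearby points that can be joined only by a long detour. Our construction borrows the row-versus-column test (Polishchuk and Spielman, 1994) and the self-correction of linear functions (Blum et al., 1993). Using a gap to exclude stable algorithms is also the idea behind the overlap gap property (Gamarnik, 2021).

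Theorem 1 uses response functions (Balke and Pearl, 1994) and the convexity of quasi-Markovian components (Zaffalon et al., 2020). Bellot (2026b) studies when causal bounds are linear programs.

Theorem 3 is a variational form of Kirszbraun's (1934) extension, with an added guarantee of fit. See Azagra et al. (2021) for an explicit extension, and Bateni et al. (2026, Lemma D.3) for a version as a quadratic program. Posteriors that reward variance appear in Masegosa (2020).

The proof of Theorem 4 follows Lindenstrauss's (1964) principle that a Lipschitz retraction can be averaged into a linear projection. It combines this with the fact that spans of random characters are badly complemented in $L^1$.

## B Proofs

### B.1 Proofs of statements in Section 2

For $\mathbf S\subseteq\mathbf V$, define the function $q_M[\mathbf S](\mathbf v)=|\Omega_{\mathbf S}|\,P_M(\mathbf s\mid do(\mathbf v\setminus\mathbf s))$ on $\Omega$. Thus $q_M[\mathbf V]=p_M$. Fix a topological order $V_1,V_2,\dots$ and put $\mathbf S^{(i)}=\mathbf S\cap\{V_1,\dots,V_i\}$. We use the following identities, valid when $p_M>0$ (Tian, 2002).

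- **(a)** If $\mathbf S'\subseteq\mathbf S$ is ancestral in the induced graph $\mathcal G_{\mathbf S}$, then $q_M[\mathbf S']$ is the average of $q_M[\mathbf S]$ over the coordinates in $\mathbf S\setminus\mathbf S'$.
- **(b)** The function $q_M[\mathbf S]$ is the product of $q_M[\mathbf K]$ over the c-components $\mathbf K$ of $\mathcal G_{\mathbf S}$. For each of them, $q_M[\mathbf K]=\prod_{V_i\in\mathbf K}q_M[\mathbf S^{(i)}]/q_M[\mathbf S^{(i-1)}]$.
- **(c)** Let $\mathbf N$ consist of $\mathbf Y$ and its ancestors in $\mathcal G_{\mathbf V\setminus\mathbf X}$. Then $\psi_{\mathbf X,\mathbf Y}(M)$ is the average of $q_M[\mathbf N]$ over $\mathbf N\setminus\mathbf Y$.

These identities are complete. Every identifiable effect is obtained from $p_M$ by a finite sequence of them that depends only on the graph (Shpitser and Pearl, 2006; Huang and Valtorta, 2008).

**Proof of Proposition 1.** By completeness, each entry of $\Psi(M)$ is computed from $p_M$ by a fixed finite sequence of averages, products and ratios.

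Averaging preserves upper and lower bounds and is a contraction in $\|\cdot\|_r$. If $f,g,f',g'$ take values in $[1/K,K]$, their products and ratios take values in $[1/K^2,K^2]$. Pointwise,
$$|fg-f'g'|,\ \ |f/g-f'/g'|\ \le\ K^3\big(|f-f'|+|g-g'|\big).$$
Induction along the sequence gives a Lipschitz constant that depends only on $\mathcal G$ and $\Lambda$. ∎

We will pass from $\|\cdot\|_2$ to $\|\cdot\|_1$ through
$$\|T(p)-T(q)\|_1\le3^{|\mathbf V|/2}\|T(p)-T(q)\|_2,\qquad \|p-q\|_2^2\le\Lambda\|p-q\|_1. \tag{3}$$

### B.2 Proofs of statements in Section 3

**Proof of Theorem 1.** Suppose $\mathcal G$ is Markovian. Select the SCM in which each variable is drawn from $p(v\mid pa_V)$ with its own noise. Its density is a product of ratios of averages of $p$. It therefore lies in $\mathcal P_{\Lambda'}$, where $\Lambda'=\Lambda^{2|\mathbf V|}$, and is Lipschitz in $p$ for $\|\cdot\|_1$. It equals $p$ when $p$ comes from an SCM. Proposition 1, applied with $\Lambda'$, gives exactness and the exponent 1.

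Now suppose $\mathcal G$ is quasi-Markovian, and let $\mathbf K$ be a c-component. Each choice of functions $\rho_V:\Omega_{Pa(V)}\to\Omega_V$, for $V\in\mathbf K$, defines
$$q_\rho(\mathbf v)=|\Omega_{\mathbf K}|\prod_{V\in\mathbf K}\mathbb 1\{v=\rho_V(pa_V)\}.$$
In any SCM, $q_M[\mathbf K]$ is a mixture of the $q_\rho$. Since $\mathbf K$ is a clique, every mixture is realized by one exogenous variable that chooses $\rho$. Let $\mathcal Q_{\mathbf K}$ be the set of mixtures with values in $[1/\Lambda',\Lambda']$. It is compact and convex, and it contains the constant 1.

Given $p\in\mathcal P_\Lambda$, compute $p[\mathbf K]$ by formulas (a) and (b) with $\mathbf S=\mathbf V$, using $p$ in place of $p_M$. This function takes values in $[1/\Lambda',\Lambda']$ and is Lipschitz in $p$ for $\|\cdot\|_2$. Project it onto $\mathcal Q_{\mathbf K}$ in that norm. Projection onto a closed convex set is a contraction.

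Select an SCM that realizes these projections, with independent exogenous variables for different components. Its density is their product. This lies in $\mathcal P_{\Lambda''}$, where $\Lambda''=(\Lambda')^{|\mathbf V|}$, and is Lipschitz in $p$ for $\|\cdot\|_2$.

If $p=p_M$, then $p[\mathbf K]=q_M[\mathbf K]\in\mathcal Q_{\mathbf K}$, so the selected density is $p$. Proposition 1, applied with $\Lambda''$, and (3) finish the proof. ∎

**Setup for Theorem 2.** Sums of bits are taken in $\mathbb F_2$. Let $\mathcal A$ be the space of affine functions $\mathbb F_2^n\to\mathbb F_2$. Let $\mathcal B$ be the space of functions
$$w(x,z)=x^\top Wz+r\cdot x+r\cdot z+w_0,\qquad W\in\mathbb F_2^{n\times n},\ r\in\mathbb F_2^n,\ w_0\in\mathbb F_2.$$
Each $w\in\mathcal B$ is affine in each argument and satisfies $w(x,0)=w(0,x)$. Take
$$\Omega_X=\Omega_Z=\mathbb F_2^n,\qquad \Omega_A=\Omega_C=\mathcal A,\qquad \Omega_B=\mathcal B.$$
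Let the remaining $|\mathbf V|-5$ variables be binary.

Consider any SCM $M$ on this domain. Intervene to set $X=x$, $Z=z$ and the remaining variables to 0. By Definition 3, the responses of $A,B,C$ have the form $a_x\in\mathcal A$, $w\in\mathcal B$ and $c_z\in\mathcal A$. They are random through the exogenous variables. The families $(a_x)_x$ and $(c_z)_z$ are independent, because $A$ and $C$ share no exogenous argument. Define
$$\operatorname{err}(x,z)=a_x(z)+c_z(x)+w(x,z),\qquad \ell(x)=a_x(0)+c_x(0)+w(x,0).$$
For independent uniform $x,z$, put
$$D(M)=\Pr[\operatorname{err}(x,z)=1],\qquad F(M)=\Pr[\ell(x)=1].$$

Let $\kappa=2^{5-|\mathbf V|}$. In the experiment that randomizes $\mathbf V\setminus\mathbf S$, both $\kappa D$ and $\kappa2^{-n}F$ are probabilities of events. The density of this experiment is an entry of $\Psi$. Hence
$$|D(M)-D(M')|\le\frac{\|\Psi(M)-\Psi(M')\|_1}{2\kappa},\qquad |F(M)-F(M')|\le\frac{2^n\|\Psi(M)-\Psi(M')\|_1}{2\kappa}. \tag{4}$$

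**Lemma 1 (Gap inequality).** *Every SCM on this domain satisfies (1).*

*Proof.* Fix the exogenous variables. Let $\delta$ be the fraction of pairs with $\operatorname{err}(x,z)=1$, and $\phi$ the fraction of points with $\ell(x)=1$.

Draw $x,y_1,y_2$ independently and uniformly, and set $y_3=y_1+y_2$. Each pair $(x,y_i)$ is uniform. Every affine function $g$ satisfies $g(y_1)+g(y_2)+g(y_3)=g(0)$. Define the affine functions $\tilde a=\sum_ia_{y_i}$ and $\tilde c=\sum_ic_{y_i}$. Then
$$\sum_i\operatorname{err}(x,y_i)=a_x(0)+\tilde c(x)+w(x,0),\qquad \sum_i\operatorname{err}(y_i,x)=\tilde a(x)+c_x(0)+w(x,0).$$
The second identity uses $w(0,x)=w(x,0)$. Each sum vanishes with probability at least $1-3\delta$. Therefore:

1. $\ell(x)=c_x(0)+\tilde c(x)$ with probability at least $1-3\delta$;
2. $\ell(x)=a_x(0)+\tilde a(x)$ with probability at least $1-3\delta$;
3. $\ell(x)=\tilde a(x)+\tilde c(x)+w(x,0)$ with probability at least $1-6\delta$.

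By item 3, for some fixed $y_1,y_2$, the function $\ell$ differs from an affine function on at most a $6\delta$ fraction of points. An affine function equals 1 on a fraction $0$, $\frac12$ or $1$ of points. So $\phi$ is within $6\delta$ of one of these values. If $\phi\le\frac12$, one factor of $\phi(\frac12-\phi)$ is at most $6\delta$ and the other is at most $\frac12$. Otherwise the product is negative. In both cases,
$$\phi/2\le\phi^2+3\delta. \tag{5}$$

Let $\phi_C$ and $\phi_A$ be the probabilities, over $x,y_1,y_2$, that the right sides of items 1 and 2 equal 1. Each is within $3\delta$ of $\phi$. The number $\phi_A$ depends only on $(a_x)_x$, and $\phi_C$ only on $(c_z)_z$.

Now take expectations over the exogenous variables. We have $\mathbb E\delta=D$ and $\mathbb E\phi=F$, and $\phi_A,\phi_C$ are independent. Since $|uv-u'v'|\le|u-u'|+|v-v'|$ on $[0,1]$,
$$\mathbb E\phi^2\le\mathbb E[\phi_A\phi_C]+6D=\mathbb E\phi_A\,\mathbb E\phi_C+6D\le F^2+12D.$$
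With (5), this gives $F/2\le F^2+15D$. ∎

**Lemma 2 (Two nearby models).** *For $n\ge10$ there are SCMs $M_0,M_1$ whose densities satisfy $10^{-3}\le p_\sigma\le4$ and $\|p_0-p_1\|_1\le2^{-n}$, and for which*
$$D(M_0),\ D(M_1),\ F(M_0)\le10^{-3},\qquad F(M_1)\ge\tfrac12-10^{-3}.$$

*Proof.* **Construction.** Let all variables outside $\mathbf S$ be independent and uniform. Let $U,U'$ be independent and uniform on $\mathcal B$, with $U$ shared by $A,B$ and $U'$ shared by $B,C$. Write $j(x)$ for the first coordinate of $x$. In $M_\sigma$, set
$$a_x(y)=U(x,y)+\sigma j(x),\qquad c_z(y)=U'(y,z)+\sigma j(y),\qquad w=U+U'.$$
Then add noise: replace $A$ by an independent uniform element of $\mathcal A$ with probability $10^{-3}$, and always when $x=0$.

**The two effects.** Without noise, $\operatorname{err}(x,z)=0$ and $\ell(x)=\sigma j(x)$. With noise, each is a fair bit. Noise thus changes either one with probability at most $(10^{-3}+2^{-n})/2\le10^{-3}$. This gives the bounds on $D$ and $F$.

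**A linear map.** For $x\ne0$, let $I_{x,z}\subseteq\mathcal A^2$ be the image of $U\mapsto(U(x,\cdot),U(\cdot,z))$. We claim that $I_{x,z}$ consists of the pairs $(a,c)$ such that
$$a(z)=c(x),\qquad\text{and also }\ a(0)=c(0)\ \text{ if }z=x. \tag{6}$$
Every pair in the image satisfies (6). Conversely, write $a(y)=\alpha\cdot y+a(0)$ and $c(y)=\gamma\cdot y+c(0)$. We must solve
$$r\cdot x+w_0=a(0),\qquad r\cdot z+w_0=c(0),\qquad W^\top x=\alpha+r,\qquad Wz=\gamma+r.$$

If $z=0$, take $r=\gamma$ and $w_0=c(0)$. The first equation is then (6), and the third is solvable because $x\ne0$.

If $z\ne0$, the first two equations are solvable, since either $z\ne x$ or $a(0)=c(0)$. After changes of basis, the last two prescribe one row and one column of $W$. They are solvable if and only if $(\alpha+r)\cdot z=(\gamma+r)\cdot x$. By the first two equations, this condition is $a(z)=c(x)$. The claim follows.

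**The densities.** The density $p_\sigma$ equals the conditional density of $(A,B,C)$ given $(x,z)$. When noise is applied, this conditional density is 1. Indeed, $C$ is a uniformly distributed function of $U'$, and $B$ is uniform and independent of $U'$.

Suppose noise is not applied, so that $x\ne0$. Make the bijective change of variables $\hat C=C+B(\cdot,z)=U(\cdot,z)+\sigma j$. The variable $B$ is uniform and independent of $U$. Hence $(A,\hat C)$ is independent of $B$ and uniform on the coset
$$I_{x,z}+\sigma\,(j(x)\mathbf 1,\ j),$$
where $\mathbf 1$ is the constant function. By (6), this coset has codimension at most two. Mixing with the noise gives $10^{-3}\le p_\sigma\le4$.

The shift $(j(x)\mathbf 1,j)$ satisfies (6) unless $z=x$ and $j(x)=1$. So the two conditional laws agree outside an event of probability $2^{-n-1}$. This gives $\|p_0-p_1\|_1\le2^{-n}$. ∎

**Proof of Theorem 2.** Take the models of Lemma 2, and let $\hat M_t$ be the SCM selected at $p_t$. By (4), $F(\hat M_t)$ is continuous in $t$. At $t=\sigma\in\{0,1\}$ it is within $1/400$ of $F(M_\sigma)$. It therefore equals $\frac14$ for some $t$.

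At that $t$, Lemma 1 gives $D(\hat M_t)\ge1/240$. Thus $D(\hat M_t)-D(M_0)\ge1/400$, and (4) gives
$$\|T(p_t)-\Psi(M_0)\|_1\ge\kappa/200=c.$$

For $\Lambda\ge1000$, every $p_t$ lies in $\mathcal P_\Lambda$. An exact rule with modulus $\omega$ is continuous and has $T(p_\sigma)=\Psi(M_\sigma)$. It would give $\omega(2^{-n})\ge c$ for all $n\ge10$, which is impossible. ∎

**Proof of Corollary 1.** Identify each state space with the product, over $n\ge10$, of the corresponding finite spaces above. Their sizes are powers of two, so we may do this in a way that preserves the uniform distribution.

Let $P$ be generated by running $M_0$ independently in every block. Let $P^{n,t}$ be the same distribution with block $n$ drawn from $p_t$. Then $d_{TV}(P^{n,t},P)\le2^{-n}$. Both $P^{n,0}=P$ and $P^{n,1}$ are generated by SCMs, so the rule reports them unchanged.

Any SCM on the product space induces an SCM on block $n$. To obtain it, keep only block $n$ of the outcomes. Treat the other blocks of $X$ as private uniform noise of $A$, and the other blocks of $Z$ as private uniform noise of $C$. Hence the block-$n$ margin of every report satisfies (1).

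Suppose the rule $T$ is continuous. The intermediate value argument of Theorem 2 gives a $t_n$ at which the block-$n$ margin of $T(P^{n,t_n})$ has $D\ge1/240$. Thus $d_{TV}(T(P^{n,t_n}),T(P))\ge1/400$ for every $n$. Since $P^{n,t_n}\to P$, this contradicts continuity at $P$. ∎

**Proof of Corollary 2.** The probability under $p_t$ that $F(\hat M)>\frac14$ is a polynomial in $t$. It is at most $0.05$ at $t=0$ and at least $0.95$ at $t=1$. Choose $t$ at which it equals $\frac12$.

If $D(\hat M)\le1/500$, then (1) gives
$$\left(F(\hat M)-\tfrac14\right)^2\ge\tfrac1{16}-\tfrac3{100}>\tfrac1{36}.$$
So each of the events $F(\hat M)>\frac14+\frac16$ and $F(\hat M)<\frac14-\frac16$ has probability at least $0.45$. Two independent runs fall on opposite sides with probability at least $2(0.45)^2>0.4$. ∎

### B.3 Proofs of statements in Section 4

**Proof of Theorem 3.** Put $\gamma=\theta/L^2$.

**Existence.** On a finite domain, every $p_M$ is generated by an SCM whose exogenous variables have finite ranges, of size bounded in terms of $\mathcal G$ and $\Omega$ (Rosset et al., 2018; Zhang et al., 2022). The set of all $p_M$ is thus a finite union of continuous images of products of simplices, and is compact. By Proposition 1, $\Psi(\mathbb M_\Lambda)$ is compact too. Write
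$$J_p(\Pi)=\mathbb E_\Pi\big[\|p_M-p\|_2^2-\gamma\|\Psi(M)\|_2^2\big]+\gamma\|\mathbb E_\Pi\Psi\|_2^2. \tag{7}$$
This is a continuous function of the mean of the vector $\big(\|p_M-p\|_2^2-\gamma\|\Psi(M)\|_2^2,\ \Psi(M)\big)$. That mean ranges over the convex hull of a compact set in finite dimension, which is compact. So a minimizer exists.

**Fit and exactness.** For independent $M,M'\sim\Pi$, Proposition 1 gives
$$\mathbb E\|\Psi(M)-\mathbb E\Psi\|_2^2=\tfrac12\mathbb E\|\Psi(M)-\Psi(M')\|_2^2\le\tfrac{L^2}2\,\mathbb E\|p_M-p_{M'}\|_2^2\le L^2\,\mathbb E\|p_M-p\|_2^2.$$
Hence $J_p(\Pi)\ge(1-\theta)\,\mathbb E_\Pi\|p_M-p\|_2^2$. Comparing $\Pi_p$ with point masses proves the bound on fit.

If $p$ is generated by an SCM, that bound is zero. Every model in the support of $\Pi_p$ then has density $p$, and hence has the correct effects.

**Stability.** By (7), for $0<s<1$,
$$J_p((1-s)\Pi_p+s\Pi_q)=(1-s)J_p(\Pi_p)+sJ_p(\Pi_q)-\gamma s(1-s)\|T(p)-T(q)\|_2^2.$$
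The left side is at least $J_p(\Pi_p)$. Rearranging, dividing by $s$ and letting $s\to0$ gives
$$J_p(\Pi_q)-J_p(\Pi_p)\ge\gamma\|T(p)-T(q)\|_2^2.$$
Add the same inequality with $p$ and $q$ exchanged. All terms cancel except the inner products with $p$ and $q$, leaving
$$2\gamma\|T(p)-T(q)\|_2^2\le2\big\langle p-q,\ \mathbb E_{\Pi_p}p_M-\mathbb E_{\Pi_q}p_M\big\rangle\le2\|p-q\|_2\,\|T(p)-T(q)\|_2.$$
The last step holds because $p_M$ is an entry of $\Psi(M)$. This proves the Lipschitz bound, and (3) gives the exponent $1/2$. ∎

**Proof of Theorem 4.** Suppose averaging admits the modulus $H\delta^\alpha$ with $\alpha>3/4$. Since $\delta\le2$, we may assume $\alpha\le1$.

**Setup.** Take $\Omega_X=\Omega_Z=\mathbb F_2^n$ and $\Omega_A=\Omega_C=\{\pm1\}$, and let the other variables be binary. Put $N=2^n$ and $b=1-1/\Lambda$. For real functions on $\mathbb F_2^n$, write $\langle f,g\rangle=\operatorname{avg}fg$. Let $\chi_\lambda(y)=(-1)^{\lambda\cdot y}$ and $\hat f(\lambda)=\langle f,\chi_\lambda\rangle$.

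Let $\bar f$ be $f$ truncated to $[-b,b]$, and define
$$p_f(\mathbf v)=1+ac\,\bar f(x+z).$$
This density lies in $\mathcal P_\Lambda$. Let $R(f)(y)$ be the mean of $AC$ given $X+Z=y$ in the experiment that randomizes $\mathbf V\setminus\{A,C\}$, as reported by $T(p_f)$. The map $R$ has three properties.

**(R1)** $\|R(f)-R(f')\|_1\le H\|f-f'\|_1^\alpha$.

Indeed, $\|R(f)-R(f')\|_1\le\|T(p_f)-T(p_{f'})\|_1$ and $\|p_f-p_{f'}\|_1\le\|f-f'\|_1$.

**(R2)** $\sum_\lambda|\widehat{R(f)}(\lambda)|\le1$. In particular, $|R(f)|\le1$.

Fix an SCM, its exogenous variables and the other randomized variables. Then $A=u(X)$ and $C=v(Z)$ for sign-valued functions $u,v$. The function $y\mapsto\operatorname{avg}_xu(x)v(x+y)$ has Fourier coefficients $\hat u(\lambda)\hat v(\lambda)$. Their absolute sum is at most 1, by Cauchy–Schwarz and Parseval. The function $R(f)$ is a mixture of such functions.

**(R3)** If $\sum_\lambda|\hat f(\lambda)|\le b$, then $R(f)=f$.

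Let the confounder draw a fair sign $\zeta$ and choose $\lambda$ with probability $|\hat f(\lambda)|$. Set $A=\zeta\chi_\lambda(X)$ and $C=\zeta\operatorname{sign}(\hat f(\lambda))\chi_\lambda(Z)$. With the remaining probability, let $A$ and $C$ be independent fair signs. Let all other variables be independent and uniform. This SCM generates $p_f$, and $\bar f=f$, so exactness gives the claim.

**A Gaussian identity.** Put
$$k=\lceil N^{3/4}\rceil,\qquad h=n/\sqrt N,\qquad \tau=b/(2k).$$
Choose $\lambda_1,\dots,\lambda_k$ so that $\Gamma=\sum_i\chi_{\lambda_i}$ satisfies $|\Gamma(y)|\le2\sqrt{kn}$ for all $y\ne0$. By Hoeffding's inequality, a uniformly random choice fails with probability at most $2Ne^{-2n}<1$. Note that $\Gamma(0)=k$.

Let $g=\tau\sum_i\xi_i\chi_{\lambda_i}$, where the $\xi_i$ are independent standard Gaussians. Independently, let $s$ have independent $\mathcal N(0,h^2)$ entries. Put $f=g+s$ and $s^*(y)=\sum_{y'}\Gamma(y+y')s(y')$.

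Both $g(y)/\tau^2$ and $s^*(y)/h^2$ have covariance $\Gamma(y+y')$ with $f(y')$. Their difference is centered, jointly Gaussian with $f$ and uncorrelated with $f$. It is therefore independent of $f$, and
$$\frac{\mathbb E\langle R(f),g\rangle}{k\tau^2}=\frac{\mathbb E\langle R(f),s^*\rangle}{kh^2}. \tag{8}$$

We show that, as $n\to\infty$, the left side tends to 1 and the right side to 0. We use the standard fact that $N$ centered Gaussians of variance at most $\nu^2$ have expected maximum absolute value at most $\nu\sqrt{2\ln(2N)}\le2\nu\sqrt n$.

**The left side.** By (R3), $R(g)=g$ unless $\sum_i|\xi_i|>2k$. A union bound over sign patterns gives this event probability at most $2^ke^{-2k}\le e^{-k}$. Also, $\|g\|_\infty\le k^{-1}\sum_i|\xi_i|$ has a bounded fourth moment. Cauchy–Schwarz therefore gives
$$\mathbb E\langle R(g),g\rangle=\mathbb E\|g\|_2^2+O(e^{-k/2})=k\tau^2(1+o(1)).$$
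By (R1), independence and Jensen's inequality,
$$\frac{\mathbb E|\langle R(f)-R(g),g\rangle|}{k\tau^2}\le\frac{H\,\mathbb E\|s\|_1^\alpha\;\mathbb E\|g\|_\infty}{k\tau^2}\le\frac{4H}{b}\,h^\alpha\sqrt{kn}.$$
Up to a power of $n$, this bound is of order $N^{3/8-\alpha/2}$. It tends to 0 because $\alpha>3/4$.

**The right side.** Write $s^*=ks+\sum_ys(y)\Gamma_y$, where $\Gamma_y(y')=\Gamma(y+y')\mathbb 1\{y'\ne y\}$. Each $\hat s(\lambda)$ has variance $h^2/N$. By (R2), the term $ks$ contributes at most
$$\frac{\mathbb E\max_\lambda|\hat s(\lambda)|}{h^2}\le\frac{2\sqrt n}{h\sqrt N}=\frac2{\sqrt n}$$
in absolute value.

Let $f^y$ be $f$ with $s(y)$ replaced by 0. It is independent of $s(y)$, and $\|f-f^y\|_1=|s(y)|/N$. By (R1),
$$\big|\mathbb E[s(y)\langle R(f),\Gamma_y\rangle]\big|=\big|\mathbb E[s(y)\langle R(f)-R(f^y),\Gamma_y\rangle]\big|\le2H\sqrt{kn}\;h^{1+\alpha}N^{-\alpha}.$$
Summing over $y$ and dividing by $kh^2$ gives $2H\sqrt{n/k}\,(N/h)^{1-\alpha}$. Up to a power of $n$, this is of order $N^{\frac32(1-\alpha)-\frac38}$. It also tends to 0 because $\alpha>3/4$.

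The two sides of (8) thus have different limits, a contradiction. ∎

### B.4 Proofs of statements in Section 5

**Proof of Theorem 5.** The positive statements follow from Theorems 1 and 3, since a selection rule is also an averaging rule.

For the negative statements, let $\mathbf K$ be a c-component of a separated diagram. It contains no directed edge, so every subset $\mathbf S$ is ancestral in $\mathcal G_{\mathbf K}$. By (a) and (b), $P(\mathbf s\mid do(\mathbf v\setminus\mathbf s))$ is identifiable. Together with the condition on parents, this shows that every induced bidirected path of length one or two is probed.

If $\mathcal G$ is not Markovian, it has a bidirected edge, and Theorem 4 applies. If $\mathcal G$ is not quasi-Markovian, some c-component is connected but not complete. That component contains an induced path of length two, and Theorem 2 applies. ∎
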